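# Market Equilibrium via Minimum Cuts on a Grid of Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Devanur, Papadimitriou, Saberi and Vazirani that an exact equilibrium of a linear Fisher market can be found with polynomially many max-flow computations. As usual, the data are integers, every buyer desires some good, and every good is desired. The algorithm keeps only an interval for each price. One minimum cut halves the scale of all these intervals, and continued fractions eventually give the exact prices.

## 1 Introduction

In a linear Fisher market, buyers with fixed budgets and linear utilities compete for divisible goods. An equilibrium consists of prices and an allocation under which every good is sold and every buyer gets a best bundle that she can afford.

Suppose there are $n$ goods and $n'$ buyers, utilities are integers at most $U$, and budgets are positive integers with sum $M$. Assume that every buyer desires some good and every good is desired, and put

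$$L = 1+\log n+n\log U+\log M .$$

Devanur, Papadimitriou, Saberi and Vazirani [4, Theorem 25] showed that equilibrium prices can be computed exactly with $O(n^4L)$ max-flow computations, in networks with $n+n'+2$ vertices.

We prove this with a different algorithm. It makes $O(L)$ max-flow computations in networks with $O(n(n+n'))$ vertices (Theorem 8). After one subroutine is exchanged, it makes $O(n^2L)$ max-flow computations in networks with at most $n+n'+2$ vertices (Theorem 10).

### 1.1 Prior algorithmic results

The algorithm of [4] raises prices continuously from one event to the next. Its analysis rests on balanced flows and on the $l_2$-norm of the buyers' unspent money.

The simplest earlier proof that we know is Orlin's analysis of his weakly polynomial scaling algorithm [11]; see [6] for a recent exposition in a more general model. That algorithm maintains prices together with payments that are multiples of the current scale. It alternates event-driven price increases with augmentations, and repairs the payments whenever the scale is halved. To finish exactly, it perturbs the utilities so that the equilibrium is supported on a forest, and identifies this forest from the large payments.

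Orlin [11] and Végh [16] also gave strongly polynomial algorithms. Other approaches use ascending prices with demand queries [2], the ellipsoid method [8], or interior point methods [17, 9].

The work closest to ours in method concerns convex network optimization. Hochbaum and Shanthikumar [7] solve a separable convex program on finer and finer grids, using a proximity theorem to confine each search. Ahuja, Hochbaum and Orlin [1] apply this scheme to the convex dual of minimum cost flow, with a minimum cut for each grid. Végh [16] pointed out that Shmyrev's program [15] brings Fisher markets within the scope of [7], given a final rounding step.

### 1.2 Contributions of this work

We borrow the scheme of [7, 1], but use none of their theorems. Our contribution is a discretization of the dual Eisenberg–Gale objective for which both steps of the scheme have short direct proofs:

- The discretized objective is, up to a constant, the capacity of a cut in a bipartite network. It is rational, so no logarithm or exponential has to be approximated.
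- Its minimizer is close to the equilibrium, by the pigeonhole principle and a comparison of two sums of money.

No flow is carried from one phase to the next, and in the algorithm of Theorem 8 a phase has no inner loop. The proof therefore needs no price events, balanced flows, augmentation counts, repair steps or perturbation. Its only outside ingredients are maximum flow and rounding by continued fractions. The gain is in simplicity, as Orlin's algorithms remain faster.

## 2 Fisher's linear case and its equilibrium prices

Let $A$ be the set of goods and $B$ the set of buyers. There is one unit of each good. Buyer $i$ has a positive integer budget $e_i$, and her utility for a unit of good $j$ is a nonnegative integer $u_{ij}$. Rational instances reduce to this form by scaling. Throughout, every row and every column of $(u_{ij})$ has a positive entry. Let $\Delta=nU^n$.

All price vectors are strictly positive. We write $p(T)=\sum_{j\in T}p_j$ for $T\subseteq A$, and $e(D)=\sum_{i\in D}e_i$ for $D\subseteq B$. The *bang per buck* of buyer $i$ is

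$$\alpha_i(p)=\max_{j\in A} u_{ij}/p_j>0,$$

and the goods attaining the maximum are her *best goods* at $p$. Prices are *market clearing* if the goods can be fully allocated so that every buyer spends exactly her budget, and only on best goods.

Given such prices, one max-flow computation finds the payments, and hence the allocation. Join a source to each good $j$ with capacity $p_j$, each good to the buyers for whom it is best with infinite capacity, and each buyer $i$ to a sink with capacity $e_i$.

The next two facts are known, and we include their proofs. The first is due to Eisenberg and Gale [5]. The second follows the argument of [4, Lemma 8].

**Lemma 1** *Market clearing prices exist.*

**Proof:** Let $v_i=\sum_j u_{ij}x_{ij}$, and maximize $\prod_i v_i^{e_i}$ over the compact set of $x\ge0$ with $\sum_i x_{ij}=1$ for all $j$. Equal shares give a positive value, so all $v_i$ are positive at the maximum. Set $p_j=\max_i e_iu_{ij}/v_i>0$.

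The number $e_iu_{ij}/v_i$ is the derivative of the logarithm of the objective with respect to $x_{ij}$. Hence $x_{ij}>0$ implies $e_iu_{ij}/v_i=p_j$, since otherwise moving a little of $j$ to another buyer would increase the objective. Thus $u_{ij}/p_j\le v_i/e_i$, with equality when $x_{ij}>0$. So $i$ receives only best goods, and she spends $\sum_j p_jx_{ij}=\sum_j e_iu_{ij}x_{ij}/v_i=e_i$. ∎

For the analysis, fix market clearing prices $p^*$ and a corresponding allocation.

**Lemma 2** *Each $p_j^*$ is a fraction with denominator at most $\Delta$, and $1/\Delta\le p^*_j\le M$.*

**Proof:** Join each buyer to her best goods at $p^*$, and let $S$ be the set of goods in a connected component. Then $p^*(S)$ is the total budget of the component's buyers, an integer.

Order $S$ so that each good $k$ after the first shares a buyer $i$ with an earlier good $j$; then $p^*_k/p^*_j=u_{ik}/u_{ij}$. We construct positive integers $w_j$ proportional to the prices. The first good gets weight 1. On reaching $k$, give it weight $w_ju_{ik}$, and then multiply all earlier weights by $u_{ij}$. The final weights are at most $U^{n-1}$, so their sum $W$ is at most $\Delta$, and $p^*_j=p^*(S)w_j/W$. The bounds follow because $p_j^*>0$ and $p^*(A)=M$. ∎

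## 3 High level idea of the algorithm

The algorithm keeps a rational price vector $h$ and a rational number $r>1$ that satisfy the following, coordinate by coordinate.

**Invariant:** $\;h/r^{4n}\le p^*\le h$.

The *grid* of $(h,r)$ consists of all vectors $p$ with $p_j=h_j/r^{a_j}$ and $a_j\in\{0,1,\dots,4n\}$. At a grid point, define the *level* of buyer $i$ and the *potential* by

$$\ell_i(p)=\left\lfloor \log_r\frac{\alpha_i(p)}{\alpha_i(h)}\right\rfloor\in\{0,1,\dots,4n\},
\qquad
\Phi(p)=\frac{p(A)}{r-1}+\sum_{i\in B}e_i\,\ell_i(p).$$

The potential is modeled on $p(A)+\sum_i e_i\ln\alpha_i(p)$, the dual objective of the Eisenberg–Gale program (see [3]), though we make no use of this duality.

To *raise* a set of goods is to multiply their prices by $r$. To *lower* it is to divide their prices by $r$.

**Definition 3** *A grid point is* stable *if no grid point obtained from it by raising one set, or by lowering one set, has smaller potential.*

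In particular, a minimizer of $\Phi$ is stable. Section 4 shows that a stable point is within a factor $r^n$ of $p^*$. It therefore narrows the range of each price from a factor $r^{4n}$ to a factor $r^{2n}$, and we can continue on a finer grid. Section 5 finds a stable point with one minimum cut.

## 4 Stable prices are close to the equilibrium

We need one property of demand, a form of gross substitutability.

**Lemma 4** *Let $y,z$ be price vectors, and let $T\subseteq A$ satisfy $y_j/z_j>y_k/z_k$ for all $j\in T$ and $k\notin T$. If a buyer has a best good in $T$ at $y$, then all her best goods at $z$ are in $T$.*

**Proof:** If $j\in T$ is best for $i$ at $y$ and $k\notin T$, then

$$\frac{u_{ij}}{z_j}=\alpha_i(y)\frac{y_j}{z_j}>\alpha_i(y)\frac{y_k}{z_k}\ge\frac{u_{ik}}{z_k}. \qquad ∎$$

The next proof splits the goods at a gap in their price ratios, a device familiar from proximity theorems in discrete convex analysis [10].

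**Lemma 5** *If the Invariant holds and $p$ is stable, then $p/r^n\le p^*\le r^np$.*

**Proof:** Consider positive numbers $\rho_j$, $j\in A$, one of which exceeds $r^n$. One of the $n$ intervals $(1,r],(r,r^2],\dots,(r^{n-1},r^n]$ contains none of them. The set $T$ of goods whose numbers lie above that interval is nonempty, and

$$\rho_j/r>1 \ \ (j\in T),\qquad \rho_j/r>\rho_k \ \ (j\in T,\ k\notin T). \tag{1}$$

*Suppose some $p_j>r^np_j^*$.* Choose $T$ for the numbers $\rho_j=p_j/p_j^*$, and obtain $q$ from $p$ by lowering $T$. By (1), $q_j>p_j^*\ge h_j/r^{4n}$ on $T$, so $q$ is a grid point. Also by (1), Lemma 4 applies with $(y,z)=(q,p^*)$.

Let $D$ be the set of buyers with a best good in $T$ at $q$. By Lemma 4, they spend all their money on $T$ in the equilibrium, so $e(D)\le p^*(T)<q(T)$. In passing from $p$ to $q$, no level increases by more than one. Levels outside $D$ do not increase, because such a buyer's best goods at $q$ have unchanged prices. Therefore

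$$\Phi(q)-\Phi(p)\le -q(T)+e(D)<0,$$

contradicting stability.

*Suppose some $p_j^*>r^np_j$.* Choose $T$ for the numbers $\rho_j=p_j^*/p_j$, and obtain $q$ from $p$ by raising $T$. By (1), $q_j<p_j^*\le h_j$ on $T$, so $q$ is a grid point. Now Lemma 4 applies with $(y,z)=(p^*,q)$.

Let $D$ be the set of buyers with a best good in $T$ at $p^*$. They pay for all of $T$ in the equilibrium, so $e(D)\ge p^*(T)>p(T)$. By Lemma 4, each $i\in D$ has a best good $j\in T$ at $q$, and hence $\alpha_i(q)=u_{ij}/(rp_j)\le\alpha_i(p)/r$. So every level in $D$ drops by at least one, and no level increases. Therefore

$$\Phi(q)-\Phi(p)\le p(T)-e(D)<0,$$

again a contradiction. ∎

## 5 Finding stable prices

We use a standard reduction [12]. Take a bipartite graph with positive vertex weights $m$. For a set $X$ of left vertices, let $\Gamma(X)$ be its set of neighbors. Join a source to the left vertices and the right vertices to a sink, with the weights as capacities. Direct the edges of the graph from left to right, with infinite capacity.

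Among the cuts whose source side meets the left vertices in exactly $X$, the cheapest has capacity $m(\text{left})-m(X)+m(\Gamma(X))$. Hence one max-flow computation finds a set $X$ minimizing

$$m(\Gamma(X))-m(X). \tag{2}$$

**Lemma 6** *A grid point minimizing $\Phi$ can be found with one max-flow computation, in a network with $4n(n+n')+2$ vertices.*

**Proof:** For $1\le a,b\le4n$, create a left vertex $(j,a)$ of weight $h_j/r^a$ for each good $j$, and a right vertex $(i,b)$ of weight $e_i$ for each buyer $i$. Join $(j,a)$ to $(i,b)$ if

$$\frac{u_{ij}}{h_j/r^a}\ \ge\ r^b\alpha_i(h). \tag{3}$$

For a grid point $p$ with exponents $a_j$, let $X(p)=\{(j,a):1\le a\le a_j\}$. Summing geometric series gives

$$m(X(p))=\frac{h(A)-p(A)}{r-1}.$$

The left side of (3) is nondecreasing in $a$, and (3) fails for $a=0$. So $(i,b)\in\Gamma(X(p))$ exactly when $\alpha_i(p)\ge r^b\alpha_i(h)$, that is, when $b\le\ell_i(p)$. Hence the value of (2) at $X(p)$ is $\Phi(p)-h(A)/(r-1)$.

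Finally, every minimizer $X$ of (2) has the form $X(p)$. Indeed, if $a\ge2$ and $X$ contained $(j,a)$ but not $(j,a-1)$, then adding the latter would increase $m(X)$ without changing $\Gamma(X)$. ∎

## 6 Termination with market clearing prices

> **Initialization:** $h\leftarrow(M,\dots,M)$; $\ \varepsilon\leftarrow M\Delta$;
>
> **while** $\varepsilon\ge 1/(16nM\Delta^2)$ **do**
>
> &emsp;&emsp;$r\leftarrow1+\varepsilon$;
>
> &emsp;&emsp;Find a stable point $p$ of the grid of $(h,r)$;
>
> &emsp;&emsp;$h\leftarrow r^np$; $\ \varepsilon\leftarrow\varepsilon/2$;
>
> **Output**, for each $j$, the fraction with denominator at most $\Delta$ that is nearest to $h_j$.
>
> **Algorithm 1:** The Grid Algorithm

Call each pass through the loop a *phase*. The last step uses the following consequence of continued fractions [13, Corollary 6.3a]. Given a rational $\xi$ and a positive integer $\Delta$, at most one fraction with denominator at most $\Delta$ is at distance less than $1/(2\Delta^2)$ from $\xi$. If it exists, it can be found in polynomial time.

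**Lemma 7** *Algorithm 1 outputs $p^*$ after $O(L)$ phases. In each phase, the grid prices can be written over a common denominator using integers of $O(nL^2)$ bits.*

**Proof:** We claim that the Invariant holds, with $r=1+\varepsilon$, whenever the loop condition is tested. Initially this follows from Lemma 2. After a phase, Lemma 5 shows that the new vector $h=r^np$ satisfies $h/r^{2n}\le p^*\le h$. Since $1+\varepsilon\le(1+\varepsilon/2)^2$, this gives the Invariant for $\varepsilon/2$.

At termination $4n\varepsilon\le1$, so $(1+\varepsilon)^{4n}\le\exp(4n\varepsilon)\le1+8n\varepsilon$. Hence

$$0\le h_j-p^*_j\le 8n\varepsilon M<\frac1{2\Delta^2}.$$

By Lemma 2, the output is $p^*$. The number of phases is at most $1+\log_2(16nM^2\Delta^3)=O(L)$.

Each value $r=1+M\Delta/2^k$ has $O(L)$ bits. Every grid price is $M$ times a product of powers of the values of $r$ used so far, with one exponent in $[-4n,4n]$ for each phase. This gives the bound on the bit lengths. ∎

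The networks of Lemma 6 are built by the rational comparisons (3), and maximum flows can be computed in polynomial time. Lemmas 6 and 7 therefore give the following.

**Theorem 8** *For every market as in Section 2, Algorithm 1 with the subroutine of Lemma 6 finds exact market clearing prices in polynomial time. It makes $O(L)$ max-flow computations, each in a network with $4n(n+n')+2$ vertices.*

Since $p^*$ was an arbitrary vector of market clearing prices, this also proves that these prices are unique.

## 7 Keeping the networks small

With a cubic max-flow algorithm, the operation bound for one of our networks is $O(n^3)$ times the bound for a network of [4]. In this sense Theorem 8 is already within the $O(n^4L)$ bound of [4]. To meet that bound with networks of the original size, replace Lemma 6 by the next lemma. Its procedure is the monotone steepest descent known from discrete convex analysis and iterative auctions; see [14].

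**Lemma 9** *A stable point can be found with at most $4n^2+1$ max-flow computations, each in a network with at most $n+n'+2$ vertices.*

**Proof:** At a grid point $p$, form a bipartite graph. On the left are the goods $j$ with $a_j<4n$, with weights $p_j/r$. On the right are the buyers, with weights $e_i$. Join $j$ to $i$ if lowering $j$ alone increases the level of $i$.

Since $\alpha_i$ is a maximum over goods, lowering a set $S$ increases the levels in $\Gamma(S)$ by one and changes no others. So it changes $\Phi$ by $m(\Gamma(S))-m(S)$, and one max-flow computation finds the best set to lower.

Start at $p=h$, and repeatedly lower the best set as long as this decreases $\Phi$. Each step increases $\sum_j a_j$, so there are at most $4n^2$ steps. At the end, no lowering decreases $\Phi$.

It remains to show that no raising decreases $\Phi$. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. For grid points $p,q$ we have $\ell_i(p\wedge q)=\max\{\ell_i(p),\ell_i(q)\}$ and $\ell_i(p\vee q)\le\min\{\ell_i(p),\ell_i(q)\}$. Hence

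$$\Phi(p\vee q)+\Phi(p\wedge q)\le\Phi(p)+\Phi(q). \tag{4}$$

We use induction on the steps. At $h$, no good can be raised within the grid. Suppose that no raising decreases $\Phi$ at $p$, and that the next step lowers $S$ to reach $p'$. Let $q$ be a grid point obtained from $p'$ by raising $T$. Then $p\vee q$ is $p$ with $T\setminus S$ raised, so $\Phi(p\vee q)\ge\Phi(p)$. Also, $p\wedge q$ is $p$ with $S\setminus T$ lowered, so $\Phi(p\wedge q)\ge\Phi(p')$ by the choice of $S$. Now (4) gives $\Phi(q)\ge\Phi(p')$. ∎

Lemma 7 applies to any method of finding stable points, so we obtain the following.

**Theorem 10** *For every market as in Section 2, Algorithm 1 with the subroutine of Lemma 9 finds exact market clearing prices in polynomial time. It makes*

$$O\big(n^2(1+\log n+n\log U+\log M)\big)$$

*max-flow computations, each in a network with at most $n+n'+2$ vertices.*

## 8 Discussion

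Algorithm 1 is not strongly polynomial, since its number of phases depends on $U$ and $M$. The algorithms of [11, 16] avoid this dependence by identifying edges of the equilibrium and skipping unproductive scales. It would be interesting to do the same using only intervals of prices.

The proof of Lemma 5 uses the fact that budgets do not depend on prices. We do not know whether there is an equally short argument for linear exchange markets, where they do.
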